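# A sharp threshold for Bayesian inference of birth rates through the diffusion approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the nonparametric posterior for the birth rate of a Birth-and-Death process when the likelihood is that of the diffusion approximation, but the low frequency observations come from the jump process itself. For population size $N$ and a $\beta$-exponential series prior with weights $j^{-\theta}$, there is a sharp transition at $N^{\beta(\theta-3/4)+1}$ observations. Below it, the posterior recovers the transition probabilities and the birth rate at the observed states. Above it, the posterior concludes that almost no births occur at these states. Truncating the prior at $o(N)$ terms removes the transition, whereas a random truncation level causes the collapse after only $N^{1+\alpha}$ observations, for any $\alpha>0$. The main tool is a sampling inequality for the diffusion which needs no smoothness of the birth rate.

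*Key words.* Bayesian inference, misspecification, posterior consistency, diffusion approximation, Birth-and-Death processes

*AMS subject classifications.* 62G20, 62F15, 62M05, 60J60, 60J27

## 1. Introduction

Birth-and-Death (BD) processes describe populations, epidemics and queues whose size changes by one unit at a time. In the density-dependent case the process $Y$ lives on $\{0,\dots,N\}$ and jumps up and down at rates $u_k=NU(k/N)$ and $d_k=ND(k/N)$. For large $N$ it is common, following [13], to replace $Y/N$ by the solution of
$$dX_t=(U-D)(X_t)\,dt+\sqrt{N^{-1}(U+D)(X_t)}\,dW_t, \tag{1.1}$$
reflected at $0$ and $1$. Given observations $Y_l=Y(l\Delta)$, $0\le l\le n$, one then works with the likelihood
$$\mathcal L(U)=\prod_{l=1}^n p^U(Y_{l-1},Y_l), \tag{1.2}$$
where $p^U(\xi,\cdot)$ is the density of $NX_\Delta$ given $NX_0=\xi$.

Croix, Dashti and Kiss [2] took $D$ as known, placed a random series prior on $U$, and studied the well-posedness of the resulting posterior for a fixed data set. Their numerical test uses data simulated from (1.1). We ask what this posterior does when the data come from the BD process for which it is intended.

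Inference through diffusion approximations is well developed for parametric rates [6, 8, 9]. In particular, consistent and asymptotically Gaussian estimators are obtained in [9] for fixed $n$ and $N\to\infty$. Nonparametric theory for low frequency data [7, 15, 16, 17] assumes that the data come from a diffusion. The general theory of misspecified posteriors [12] does not apply directly, because the true law is singular with respect to every law in the model. Continuous models for discrete data are known to be hazardous: the posterior can fail to exist [5], and cross-validation can select a zero bandwidth [19]. Oscillating densities that track the data also underlie a classical inconsistency example [1]. We know of no previous result, positive or negative, on the consistency of a nonparametric posterior based on (1.2) for BD data.

In this paper, we let $N$ and $n$ grow together and find the exact order of $n$ at which consistency is lost. The sampling interval stays bounded below, so that many jumps separate two observations and the diffusion approximation is accurate. The failure occurs because the data are integers and (1.2) is a product of densities. A rate oscillating with period $1/N$ can raise the likelihood by concentrating density on the integers.

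Since $U$ enters both coefficients of (1.1), this gain is limited. For rates of subexponential size we show that, per observation, it is at most
$$R_*=\frac{2}{1-e^{-1}}\approx 3.16 .$$
The extremal rate vanishes on the intervals $[k,k+\frac12]/N$ and is infinite between them. On the scale of the fluctuations, its effect is only to slow the process by the factor
$$\rho=(e-1)(1-e^{-1})\approx 1.086 .$$
The threshold is the prior cost of imitating this rate.

Several ingredients are classical. We pass from likelihood to posterior bounds as in Schwartz [18], and bound a path likelihood by the norm of a symmetric kernel in the spirit of [4]. Our local limit theorem combines Stone's theorem [20] with an equicontinuity argument as in [3]. For the use of randomness to flatten Fourier coefficients, see [11].

## 2. Main results and assumptions

As in [2], let $D(x)=\gamma x$ with $\gamma>0$ known. We assume the following of the true birth rate.

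**(A)** $U_0\in C^1[0,1]$ is positive on $[0,1)$ and $U_0(1)=0$. The function $U_0-D$ has a single zero $x_*$, and $\lambda:=\gamma-U_0'(x_*)>0$.

The BD process with rates $U_0,D$ starts from its invariant law $\pi$. Write $P$ for its transition matrix at time $\Delta$, $y_l=Y_l/N$, and $\mathcal L_0=\prod_l P(Y_{l-1},Y_l)$. All limits are taken as $N\to\infty$, with
$$n/N\to\infty,\qquad (\log n)/N\to0,\qquad \Delta\to\Delta_\infty\in(0,\infty]. \tag{2.1}$$

The prior $\nu_0$ is that of [2, Section 3.2]:
$$U=g(f)h,\qquad h(x)=1-e^{x-1},\qquad f=\sum_{j\ge0}\gamma_j\eta_je_j. \tag{2.2}$$
Here $(e_j)$ is the real Fourier basis of $L^2(0,1)$, $\gamma_j\asymp(1+j)^{-\theta}$, and the $\eta_j$ are independent with density proportional to $e^{-|t|^\beta}$. The link $g$ is smooth with $g'>0$, $g(t)=t$ for $t\ge1$ and $g(t)=1/(2-t)$ for $t\le0$. We allow any $\beta\ge2$ and $\theta>3/2$, which covers the range in [2] as well as Gaussian priors.

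The posterior is $d\nu^y=\mathcal Z^{-1}\mathcal L\,d\nu_0$, where $\mathcal Z=\int\mathcal L\,d\nu_0$. The proofs show that $\mathcal Z<\infty$ with probability tending to one. By a MAP estimator we mean any minimiser of the functional of [2, Proposition 3.4],
$$-\log\mathcal L(U)+\|f\|_E^\beta,\qquad \|f\|_E^\beta=\sum_j\gamma_j^{-\beta}|\langle f,e_j\rangle|^\beta .$$

We assess a rate $U$ by
$$\mathcal C(U)=\frac1n\sum_{l=1}^n\min\Big\{1,\ \Big|\frac{U(y_l)}{U_0(y_l)}-1\Big|+\Big|\frac{p^U(Y_{l-1},Y_l)}{P(Y_{l-1},Y_l)}-1\Big|\Big\},$$
$$\mathcal M(U)=\frac1n\sum_{l=1}^n\log\Big(1+\frac{U(y_l)}{U_0(y_l)}\Big).$$
Finally, with $\Psi(t)=t-1-\log t$ and $r=e^{-\lambda\Delta_\infty/\rho}$, put
$$n_*=N^{\beta(\theta-3/4)+1},\qquad \kappa=\frac12\Psi\Big(\frac{1-r^\rho}{1-r}\Big)+\frac12\Psi\Big(\frac{1+r^\rho}{1+r}\Big).$$
One always has $\kappa<1/500$ (Lemma A.3), and $\kappa=0$ if $\Delta_\infty=\infty$.

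**Theorem 2.1 (Consistency).** *Suppose that $n/n_*\to0$. Then for every $\delta>0$,*
$$\nu^y(\mathcal C(U)>\delta)\to0\qquad\text{and}\qquad \frac1n\log\frac{\mathcal Z}{\mathcal L_0}\to0$$
*in probability. Moreover, $\mathcal C(\hat U)\to0$ in probability for any MAP estimator $\hat U$.*

**Theorem 2.2 (Collapse).** *Suppose that $n/n_*\to\infty$. Then for every $\delta>0$,*
$$\nu^y(\mathcal M(U)>\kappa+\delta)\to0$$
*in probability. With probability tending to one, any MAP estimator satisfies $\mathcal M(\hat U)\le\kappa+\delta$, and*
$$\log R_*-\kappa-\delta\le\frac1n\log\frac{\mathcal Z}{\mathcal L_0}\le\log R_*+\delta .$$
*If $\Delta_\infty=\infty$, the posterior also concentrates on the rates for which*
$$\frac1n\sum_{l=1}^n\int_0^{1/2}\min\Big\{1,\ U\Big(y_l+\frac vN\Big)+\frac1{U(y_l-v/N)}\Big\}dv\le\delta. \tag{2.3}$$

**Remark 2.3.** At the truth, $\mathcal M(U_0)=\log2$. By contrast, $\mathcal M(U)\le1/500$ forces $U(y_l)<U_0(y_l)/20$ at more than 95% of the observations. The marginal likelihood gives no warning of this, since it exceeds the likelihood of the true model by an exponential factor.

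**Remark 2.4.** The exponent has a simple interpretation. The data occupy about $\sqrt N$ states, so an oscillation of order one around these states has squared $L^2$ norm $N^{-1/2}$. For $\beta\ge2$ it is cheapest to spread this over about $N$ frequencies of order $N$, each with coefficient $N^{-3/4}$. The cost is $N(N^{\theta-3/4})^\beta=n_*$.

**Remark 2.5.** We do not describe the window $n\asymp n_*$. We also leave open whether $\kappa$ can be replaced by $0$ in the bound on $\mathcal M$ when $\Delta_\infty<\infty$.

## 3. Application to truncated priors

The example of [2], with $U_0(x)=1-x^2$, $\gamma=1/2$, $\beta=3.01$ and $\theta=4$, satisfies (A) and has $n_*\approx N^{10.8}$. For such a smooth prior, Theorem 2.1 justifies the method over a very wide range of sample sizes. In computations the series is truncated, and the choice of truncation changes this range considerably. We keep (A) and (2.1).

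### 3.1. Deterministic truncation

Truncation is treated in [2] as an approximation of the full posterior. For BD data it also prevents the collapse.

**Proposition 3.1.** *Let $f=\sum_{j\le J}\gamma_j\eta_je_j$, where $J\to\infty$ and $J/N\to0$. If $\log n=o(\sqrt N)$, then the assertions of Theorem 2.1 on $\nu^y$ and $\mathcal Z$ hold, whatever the size of $n/n_*$.*

### 3.2. Random truncation

A standard way of adapting to unknown smoothness is to put a prior on the truncation level; see for instance [14]. Here this makes the collapse happen much earlier.

**Proposition 3.2.** *Let $f=\sum_{j\le J}\eta_je_j$, where $J$ is independent of $(\eta_j)$ and has a fixed geometric distribution. If $n\ge N^{1+\alpha}$ for some $\alpha>0$, then the assertions of Theorem 2.2 on $\nu^y$ and $\mathcal Z$ hold.*

## 4. Proofs

We study the normalised log-likelihood
$$\ell(U)=\frac1n\log\frac{\mathcal L(U)}{\mathcal L_0}.$$
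Subsection 4.1 reduces the problem to deterministic data. Subsections 4.2 and 4.3 bound $\ell$ from above and below, and the remaining subsections bring in the prior. Positive constants $c,C$ do not depend on $N$, $U$ or the data.

### 4.1. Speed, scale and typical data

We use the variables $\xi=Nx$ and $z=(\xi-Nx_*)/\sqrt N$, and write $z_k$ for the value of $z$ at $\xi=k$. Integers $k$ are called *sites*, and $[k-\frac12,k+\frac12]$ is the *cell* of $k$. Put $D_*=D(x_*)$, and let $\phi$ be the centred Gaussian density with variance $D_*/\lambda$.

With $U$ and $D$ evaluated at $\xi/N$, define $V$ up to a constant, and then $m$ and $s$, by
$$V'(\xi)=2\,\frac{U-D}{U+D},\qquad m=\frac{2e^V}{N(U+D)}=\frac{(2-V')e^V}{2ND},\qquad s=e^{-V}. \tag{4.1}$$
Note that $|V'|\le2$ for every $U$. Also, $V'=2\tanh(\frac12\log(U/D))$ is a uniformly Lipschitz function of the value of $f$, because $\log g$ is Lipschitz.

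The functions $m$ and $s$ are the speed and scale densities of $NX$, and we use the same letters for the corresponding measures. The Dirichlet form on $L^2(m)$ is $\mathcal E(\psi)=\int|\psi'|^2/s\,d\xi$, and $\mathcal E_A$ is the same integral over $A$. Let $Q_t$ be the semigroup, $q_t$ its continuous symmetric kernel with respect to $m$, and $\|\cdot\|$ the norm of $L^2(m)$. Thus $p^U(i,j)=q_\Delta(i,j)m(j)$; see [10, Section 4.11]. The BD process has the same description, with speed measure $\pi$, scale density $1/(\pi_ku_k)$ on $(k,k+1)$, and functions interpolated linearly.

In both cases the spectral theorem gives
$$t\,\mathcal E(Q_{t/2}\varphi)\le\|\varphi\|^2-\|Q_{t/2}\varphi\|^2,\qquad q_t(\xi,\zeta)^2\le q_t(\xi,\xi)q_t(\zeta,\zeta). \tag{4.2}$$
For $\xi,\zeta$ in an interval $A$, the Cauchy–Schwarz inequality gives
$$|\psi(\xi)-\psi(\zeta)|^2\le s(A)\mathcal E_A(\psi),\qquad |\psi(\xi)|^2\le\frac{2\|\psi\|^2}{m(A)}+2s(A)\mathcal E(\psi). \tag{4.3}$$
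Since $q_t(\xi,\xi)=\sup_{\|\varphi\|=1}|Q_{t/2}\varphi(\xi)|^2$, it follows that
$$\frac1{m([0,N])}\le q_t(\xi,\xi)\le\frac2{m(A)}+\frac{2s(A)}t. \tag{4.4}$$

Let $\Gamma(i,j)=\pi_iP(i,j)$. Let $\hat\Gamma$ be the empirical law of the pairs $(Y_{l-1},Y_l)$ and $\hat\pi$ its second marginal, so that $\ell(U)=\sum\hat\Gamma\log(p^U/P)$. By Lemma A.1 there is $\epsilon=\epsilon_N\to0$, with $\epsilon^2N/\log n\to\infty$, such that with probability tending to one
$$Y_0,\dots,Y_n\in\mathcal W:=\{k:|k-Nx_*|\le\epsilon N\},\qquad \mathrm{KL}(\hat\Gamma\,\|\,\Gamma)\le\epsilon, \tag{4.5}$$
where KL is the relative entropy. It suffices to prove our assertions along an arbitrary sequence of data sets satisfying (4.5), which we now fix.

With $H(i,j)=1+|z_i|+|z_j|$, we have
$$\|\hat\Gamma-\Gamma\|_1\le\sqrt{2\epsilon},\qquad \lim_{K\to\infty}\limsup_N\hat\Gamma\big(H^2\mathbf 1_{H>K}\big)=0. \tag{4.6}$$
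The first bound is Pinsker's inequality. The second follows from the Gaussian tails of $\pi$ (Lemma A.1) and the entropy inequality $\hat\Gamma(F)\le\epsilon+\log\Gamma(e^F)$, applied to $F=cH^2\mathbf 1_{H>K}$.

### 4.2. Upper bounds for the likelihood

We begin with a crude bound. For $k\in\mathcal W$, (4.4) on the cell of $k$ gives $q_\Delta(k,k)m(k)\le C(1+\|U\|_\infty)$. Hence by (4.2),
$$p^U(i,j)\le C(1+\|U\|_\infty)\sqrt{m(j)/m(i)},\qquad i,j\in\mathcal W.$$
The last factor telescopes along the data, and $m(Y_n)/m(Y_0)\le Ce^{2N}(1+\|U\|_\infty)$. Also, $n^{-1}\log\mathcal L_0\ge\sum\hat\Gamma\log\Gamma\ge-2\log(N+1)-\epsilon$. Therefore, for every continuous $f$,
$$\ell(U)\le C\log N+2\log(1+\|f\|_\infty). \tag{4.7}$$
This will let us restrict attention to $\mathcal F_N=\{f:\|f\|_\infty\le n^2\}$, on which $U\le n^2$.

For $k\in\mathcal W$ define
$$I_k=\int_{-1/2}^{1/2}e^{V(k+v)-V(k)}dv,\qquad \bar m_k=\frac{e^{V(k)}I_k}{ND_*},\qquad R_k=\frac{m(k)}{\bar m_k}.$$
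Since $|V'|\le2$, we have $I_k\ge1-e^{-1}$. Both $U_0$ and $D$ equal $D_*+o(1)$ on $\mathcal W/N$, so that, uniformly in $U$ and $k$,
$$R_k=\frac{2+o(1)}{\big(1+(U/U_0)(k/N)\big)I_k}\le R_*+o(1). \tag{4.8}$$

Given $\delta>0$ and an integer $L\ge1$, call $k$ *steep* if $k\pm L\in\mathcal W$ and $|V'|\ge\delta$ on $[k-L,k+L]$.

**Lemma 4.1 (Sampling inequality).** *Uniformly in $f\in\mathcal F_N$ and $\psi\in H^1(0,N)$,*
$$\sum_{k\in\mathcal W}\bar m_k|\psi(k)|^2\le(1+o(1))\|\psi\|^2+o(1)\mathcal E(\psi), \tag{4.9}$$
$$\sum_{k\text{ steep}}\bar m_k|\psi(k)|^2\le Ce^{-\delta L}\|\psi\|^2+o(1)\mathcal E(\psi), \tag{4.10}$$
*where $C$ does not depend on $\delta$ or $L$.*

*Proof.* We may take $\psi$ real. Let $[a,b]=[Nx_*-3\epsilon N,Nx_*+3\epsilon N]$ and $\chi(\xi)=\exp(-\epsilon(\xi-Nx_*-2\epsilon N)_+)$. Then $|\chi'|\le\epsilon\chi$, and $\chi(b)=e^{-\epsilon^2N}\le n^{-3}$ for large $N$. By (4.1) and an integration by parts,
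$$\begin{aligned}
2ND_*(1+o(1))\|\psi\|^2&\ge\int_a^b\chi\psi^2(2-V')e^V\\
&=\int_a^b(2\chi\psi^2+\chi'\psi^2+2\chi\psi\psi')e^V-\big[\chi\psi^2e^V\big]_a^b\\
&\ge(2-2\epsilon)\int_a^b\chi\psi^2e^V-\epsilon^{-1}\mathcal E(\psi)-n^{-3}\psi(b)^2e^{V(b)}.
\end{aligned}$$
Since $U\le n^2$, (4.3) on $[b-1,b]$ gives $\psi(b)^2e^{V(b)}\le CNn^2\|\psi\|^2+C\mathcal E(\psi)$. Thus
$$\frac1{ND_*}\int_a^b\chi\psi^2e^V\le(1+o(1))\|\psi\|^2+\frac C{\epsilon N}\mathcal E(\psi).$$
For $\xi$ in the cell $A_k$ of $k\in\mathcal W$, we have $\chi(\xi)=1$ and
$$\psi(k)^2\le(1+\epsilon)\psi(\xi)^2+(1+\epsilon^{-1})s(A_k)\mathcal E_{A_k}(\psi).$$
Multiply by $e^{V(\xi)}/(ND_*)$, integrate over $A_k$ and sum over $k$. As $s(A_k)\int_{A_k}e^V\le e^2$ and $\epsilon N\to\infty$, this proves (4.9).

If $k$ is steep, then $V$ is monotone on $[k-L,k+L]$. Let $k'=k\pm L$ be the end at which $V$ is larger, and let $A$ be the interval between $k$ and $k'$. Then $\bar m_k\le e^{2-\delta L}\bar m_{k'}$ and $\bar m_ks(A)\le CL/N$. Hence
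$$\bar m_k\psi(k)^2\le2e^{2-\delta L}\bar m_{k'}\psi(k')^2+CLN^{-1}\mathcal E_A(\psi).$$
Each $k'$ occurs at most twice, and each point lies in at most $2L+1$ of the intervals $A$. Summing and using (4.9) gives (4.10). ∎

We next separate the gain from the lattice from the rest of the likelihood. Take either $w_k\equiv1$, or $w_k=10$ at steep sites and $w_k=1$ elsewhere. For $i,j,k\in\mathcal W$ put
$$\Gamma_w(i,j)=\sqrt{\pi_iw_i\bar m_i}\;q_\Delta(i,j)\sqrt{\pi_jw_j\bar m_j},\qquad t_k=\sqrt{w_k\bar m_k/\pi_k},$$
and let $|\Gamma_w|$ be the total mass of $\Gamma_w$. Direct substitution shows that
$$\frac{p^U(i,j)}{P(i,j)}=\frac{\Gamma_w(i,j)}{\Gamma(i,j)}\cdot\frac{R_j}{w_j}\cdot\frac{t_j}{t_i}. \tag{4.11}$$

**Proposition 4.2.** *Uniformly on $\mathcal F_N$,*
$$\ell(U)=\sum_k\hat\pi_k\log\frac{R_k}{w_k}+\log|\Gamma_w|-\mathrm{KL}\Big(\hat\Gamma\,\Big\|\,\frac{\Gamma_w}{|\Gamma_w|}\Big)+o(1). \tag{4.12}$$
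*Here $|\Gamma_1|\le1+o(1)$, and $|\Gamma_w|\le1+Ce^{-\delta L}+o(1)$ for the second choice of weights. In particular,*
$$\ell(U)\le\log R_*-\mathcal M(U)-\sum_k\hat\pi_k\log\frac{I_k}{1-e^{-1}}+o(1). \tag{4.13}$$

*Proof.* Average the logarithm of (4.11) along the data. The last factor telescopes and contributes $O(N/n)=o(1)$. Together with (4.5), this gives (4.12).

Define $T:L^2(m)\to\ell^2(\mathcal W)$ by $(T\varphi)_k=\sqrt{w_k\bar m_k}\,Q_{\Delta/2}\varphi(k)$, and let $v=(\sqrt{\pi_k})_{k\in\mathcal W}$. Then $|\Gamma_w|=\|T^*v\|^2\le\|T\|^2$. Lemma 4.1 and (4.2) give the stated bounds on this norm. Finally, (4.13) follows from (4.8) and (4.12) with $w\equiv1$. ∎

Call a sequence $f=f_N$ *flat* if, for all fixed $K,L,\delta$, only $o(\sqrt N)$ sites $k$ with $|z_k|\le K$ satisfy
$$\operatorname{osc}_{[k-L,k+L]}V'>\delta. \tag{4.14}$$

**Proposition 4.3.** *If $f_N\in\mathcal F_N$ is flat and $\liminf\ell(U)\ge0$, then $\ell(U)\to0$ and $\mathcal C(U)\to0$. The same holds along subsequences.*

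*Proof. Step 1: the rate.* Fix $\delta<1/2$ and $L$. Call $k$ *level* if $|V'|\le2\delta$ on its cell. A site with $k\pm L\in\mathcal W$ at which (4.14) fails is steep or level. By flatness, Lemma A.1 and (4.6), the remaining sites have $\hat\pi$-mass $o(1)$.

Use the second choice of weights. For large $N$, (4.8) gives $\log(R_k/w_k)\le-1$ at steep sites, $|\log R_k|\le C\delta$ at level sites, and $\log R_k\le2$ everywhere. By Proposition 4.2,
$$\ell(U)\le-\hat\pi(\text{steep})+C\delta+Ce^{-\delta L}+o(1).$$
Thus the sites that are not level have $\hat\pi$-mass at most $C\delta+Ce^{-\delta L}+o(1)$. Letting $L\to\infty$ and then $\delta\to0$, we find that $R_k\to1$ and $(U/U_0)(k/N)\to1$ in $\hat\pi$-probability.

*Step 2: the symmetrised kernel.* Now take $w\equiv1$. Each of the three terms in (4.12) has limit superior at most zero, so each tends to zero. Hence $\ell(U)\to0$, $|\Gamma_1|\to1$ and, by Pinsker's inequality, $\|\Gamma_1-\Gamma\|_1\to0$. In view of (4.6) and (4.11), it remains to prove that $t_j/t_i\to1$ in $\Gamma$-probability.

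*Step 3: the factor $t_j/t_i$.* Write $T=SQ_{\Delta/2}$, where $(S\psi)_k=\sqrt{\bar m_k}\,\psi(k)$. Put $\varphi=T^*v$ and $\psi=Q_{\Delta/2}\varphi>0$. Then $\langle S\psi,v\rangle=\|\varphi\|^2=|\Gamma_1|\to1$, while $\|S\psi\|\le1+o(1)$ and $\|v\|\to1$. Hence
$$\sum_{k\in\mathcal W}\pi_k(t_k\psi(k)-1)^2=\|S\psi-v\|^2\to0. \tag{4.15}$$
By (4.9) and (4.2), $1-o(1)\le\|\psi\|\le\|\varphi\|\to1$. A second use of (4.2) gives $\Delta\,\mathcal E(\psi)\to0$.

Fix $\tau\in\mathbb R$, and let $\psi_\tau=\psi^{1+\mathrm i\tau}$ and $v_\tau=(\sqrt{\pi_k}\,\psi(k)^{\mathrm i\tau})_k$. Then $\|\psi_\tau\|\to1$, $\mathcal E(\psi_\tau)=(1+\tau^2)\mathcal E(\psi)$, and $\|S\psi_\tau-v_\tau\|\to0$ by (4.15). The function $Q_{\Delta/2}\psi_\tau-\psi_\tau$ has squared norm at most $\Delta\,\mathcal E(\psi_\tau)$ and energy at most $\mathcal E(\psi_\tau)$. So (4.9) yields $\|T\psi_\tau-v_\tau\|\to0$. Therefore $\langle\psi_\tau,T^*v_\tau\rangle\to1$, and
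$$\sum_{i,j}\Gamma_1(i,j)\cos\Big(\tau\log\frac{\psi(i)}{\psi(j)}\Big)=\|T^*v_\tau\|^2\ge1-o(1).$$
By Lévy's continuity theorem, $\psi(i)/\psi(j)\to1$ in $\Gamma$-probability. With (4.15), this completes the proof. ∎

### 4.3. Lower bounds for the likelihood

We first choose a trigonometric polynomial $f_*$ such that $U_*=g(f_*)h$ satisfies (A) with the same $x_*$ and $\lambda$. The function $\bar f=g^{-1}(D/h)$ increases from $-\infty$ to $\infty$ on $(0,1)$, with positive derivative. We need $f_*$ to meet $\bar f$ only at $x_*$, with a prescribed slope $a<\bar f'(x_*)$. The function $\bar f(x_*)+a(x-x_*)\chi(x)$ does so if $\chi$ is a smooth cut-off at $x_*$ with small support. These conditions survive $C^1$-small perturbations that preserve the value and slope at $x_*$, so $f_*$ exists.

Normalise its potential by $V_*(Nx_*)=0$. By (A),
$$V_*\to-\frac{\lambda z^2}{2D_*}\ \text{ locally uniformly in }z,\qquad V_*\le-cz^2,\qquad \Big|\frac{dV_*}{dz}\Big|\le C|z|. \tag{4.16}$$

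We now add a square wave to $f_*$. Let $B=B_N\le\log N$ be integers tending to infinity sufficiently slowly. Choose $\varphi_+,\varphi_-\in C_c^\infty(-\frac12,\frac12)$, depending only on $B$, with $|\varphi_\pm|\le B^3$ and $\varphi_\pm(0)=-B^3$. Outside a set of measure $B^{-3}$, we require them to equal respectively
$$B^3\big(\mathbf 1_{(-1/2,\,0)}-\mathbf 1_{(0,\,1/2-B^{-2})}\big)\qquad\text{and}\qquad B^3\big(\mathbf 1_{(-1/2+B^{-2},\,0)}-\mathbf 1_{(0,\,1/2)}\big).$$

Take $2\lceil\sqrt N\rceil$ consecutive blocks of $B$ cells, centred at $Nx_*$ to within one cell. Start with $V=V_*$ to their left, and treat the blocks from left to right as follows.

1. Select $\varphi=\varphi_+$ if $V\le V_*$ at the left end of the block, and $\varphi=\varphi_-$ otherwise.
2. Pick one cell of the block uniformly at random and call it *reversed*. Call the others *ordinary*.
3. On the cell of $k$, add $\sigma_k\varphi(Nx-k)$ to $f_*$, where $\sigma_k=1$ for ordinary cells and $\sigma_k=1-B$ for the reversed cell.

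Denote the result by $f^\sharp$ and its potential by $V^\sharp$. The first step prevents a spurious drift. The second makes $\sigma_k$ centred, which spreads out the Fourier coefficients.

**Lemma 4.4.** *For every realisation, $V^\sharp-V_*$ is bounded uniformly in $N$, and*
$$V^\sharp(\xi)-V_*(\xi)=1-2|\xi-k|+O(1/B)\quad\text{on the cell of each ordinary site }k. \tag{4.17}$$
*Also, $\sum_{j>N^{1+\alpha}}|\langle f^\sharp,e_j\rangle|=O(1/N)$ for each $\alpha>0$. Some realisation satisfies $\|f^\sharp\|_E^\beta\le C_Bn_*$.*

*Proof.* On the blocks, $V_*'=O(B/\sqrt N)=O(B^{-3})$. Where the added function is at least $B^3$, at most $-B^3$, or zero, the derivative of $V^\sharp$ equals respectively $2$, $-2$ or $0$, up to $O(B^{-3})$. When $\varphi=\varphi_\pm$, the increment of $V^\sharp-V_*$ is therefore $\pm2B^{-2}+O(B^{-3})$ over an ordinary cell, and $\mp2B^{-2}+O(B^{-3})$ over the reversed one. Over the block, it has sign $\pm$ and size $O(1/B)$. The selection rule thus keeps $V^\sharp-V_*=O(1/B)$ at all cell ends. This gives the boundedness and (4.17).

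For every integer $d$, integration by parts gives
$$|\langle\varphi_\pm(N\cdot-k),e_j\rangle|\le C_{B,d}N^{-1}(1+j/N)^{-d}.$$
We may let $B$ grow so slowly that $C_{B,d}\le N$ eventually, for each fixed $d$. The tail bound then follows by taking $d$ large.

The selected profile depends only on earlier blocks, and $\mathbb E\sigma_k=0$. Hence $\langle f^\sharp-f_*,e_j\rangle$ is a sum of $2\lceil\sqrt N\rceil$ bounded martingale differences. By the Azuma–Hoeffding inequality,
$$\mathbb E|\langle f^\sharp-f_*,e_j\rangle|^\beta\le C_{B,d}N^{-3\beta/4}(1+j/N)^{-d\beta}.$$
Multiplying by $\gamma_j^{-\beta}$ and summing, with $d>\theta+1$, gives $\mathbb E\|f^\sharp\|_E^\beta\le C_BN^{\beta\theta+1-3\beta/4}=C_Bn_*$. ∎

We fix such a realisation, and also require $\sqrt\epsilon\log B\to0$. Put
$$r_N=\frac1{\sqrt N\log N},\qquad \mathcal B(f^\circ)=\{f:\|f-f^\circ\|_\infty\le r_N\}.$$

**Proposition 4.5.** *One has*
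$$\liminf_N\inf_{\mathcal B(f_*)}\ell\ge0,\qquad \liminf_N\inf_{\mathcal B(f^\sharp)}\ell\ge\log R_*-\kappa .$$

*Proof.* Take any sequence $f\in\mathcal B(f^\sharp)$. Then $|d(V-V^\sharp)/dz|\le C/\log N$, and we normalise $V$ to agree with $V^\sharp$ at $z=0$.

*Step 1: the local limit.* Let $A_k$ be an ordinary cell. By (4.1) and (4.17), uniformly for bounded $z_k$,
$$m(A_k)\sim\frac{(e-1)e^{V_*(k)}}{ND_*},\qquad s(A_k)\sim(1-e^{-1})e^{-V_*(k)},\qquad m(k)\sim\frac{2e\cdot e^{V_*(k)}}{ND_*}.$$
Reversed cells make up a fraction $1/B$ of all cells, and their masses are at most constant multiples of these. Moreover, $m\le CN^{-1}e^{-cz^2}$ on $[0,N]$.

Now add a constant to $V$ so that $m$ is a probability measure. In the variable $z$, we get $m\to\phi\,dz$ weakly and $s\to\rho\,dz/(D_*\phi)$ vaguely. At ordinary sites, $\sqrt N\,m(k)\sim R_*\phi(z_k)$. Apply Lemma A.2 to both the diffusion and the BD process. Uniformly for bounded $z_i,z_j$ with $j$ ordinary, it gives
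$$\frac{p^U(i,j)}{P(i,j)}\sim R_*\,\frac{q^{\rm OU}_{\Delta_\infty/\rho}(z_i,z_j)}{q^{\rm OU}_{\Delta_\infty}(z_i,z_j)}. \tag{4.18}$$

*Step 2: a global bound.* Let $i\ne j$ lie in $\mathcal W$, and put $H=H(i,j)$. Divide the interval from $z_i$ to $z_j$ into $\lceil C_0H^2\rceil$ equal steps of length $\omega\le1/(C_0H)$, where $C_0\ge1$. Let $A$ be the interval of radius $\omega$, in the variable $z$, about a division point. By (4.16) and Lemma 4.4, the oscillation of $V$ on $A$ is bounded independently of $C_0$.

Started from the centre, the diffusion therefore leaves $A$ at a prescribed end with probability at least some $c_0>0$. Its mean exit time is at most $m(A)s(A)\le C\omega^2$. With probability at least $c_0/2$, it leaves at that end within time $C_1\omega^2$. If all steps succeed, the total time is at most $C_1/C_0$, which is less than $\Delta$ for a suitable $C_0$.

By the strong Markov property at the hitting time of $j$ and the lower bound in (4.4), we obtain $q_\Delta(i,j)\ge e^{-CH^2}$. For $i=j$ this is immediate from (4.4). Next, $\sqrt N\,m(j)\ge e^{-CH^2}$, with an extra factor $B^{-4}$ if $j$ is reversed.

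For the BD process, use (4.2), Lemma A.1, and (4.4) on intervals of length $\sqrt N$. These give $\sqrt N\,P(i,j)\le e^{CH^2}$. Altogether,
$$\log\frac{p^U(i,j)}{P(i,j)}\ge-CH^2-4(\log B)\mathbf 1_{j\text{ reversed}}. \tag{4.19}$$

*Step 3: integration.* We have $\hat\pi(\text{reversed})\le C/B+\sqrt{2\epsilon}=o(1/\log B)$. By (4.6) and Lemma A.2, $\hat\Gamma$ converges weakly, in the variables $z$, to $\phi(z)q^{\rm OU}_{\Delta_\infty}(z,z')\phi(z')\,dz\,dz'$. Hence (4.6), (4.18) and (4.19) give
$$\liminf\ell(U)\ge\log R_*-\mathrm{KL}(G_{r^\rho}\,\|\,G_r).$$
Here $G_t$ is the Gaussian law on $\mathbb R^2$ with marginals $\phi$ and correlation $t$. The two covariance matrices have common eigenvectors, with eigenvalues proportional to $1\pm r^\rho$ and $1\pm r$. So this relative entropy equals $\kappa$.

For $f\in\mathcal B(f_*)$ the same proof applies with no blocks, and with $R_*$ and $\rho$ replaced by $1$. ∎

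### 4.4. Proofs of the main theorems

**Lemma 4.6.** *Let $\nu_0$ be any prior on $f$, possibly depending on $N$, with $\sup_N\int e^{c\|f\|_\infty}d\nu_0<\infty$. Then $\mathcal Z<\infty$, and the following hold.*

*(a) Suppose that $\log\nu_0(\mathcal B(f_*))=o(n)$. Suppose also that there are sets $\mathcal S_N$, with $\nu_0(\mathcal S_N^c)\le e^{-3n}$, such that every sequence in $\mathcal S_N\cap\mathcal F_N$ is flat. Then the assertions of Theorem 2.1 on $\nu^y$ and $\mathcal Z$ hold.*

*(b) If $\log\nu_0(\mathcal B(f^\sharp))=o(n)$, then the assertions of Theorem 2.2 on $\nu^y$ and $\mathcal Z$ hold.*

*Proof.* By (4.7), $\mathcal Z/\mathcal L_0=\int e^{n\ell}d\nu_0$ is finite, and $\mathcal F_N^c$ contributes at most $e^{-cn^2/2}$ for large $N$. On $\mathcal F_N$, (4.13) gives $\ell\le2$.

(a) By Proposition 4.5, $\mathcal Z/\mathcal L_0\ge e^{-o(n)}$. The set $\mathcal F_N\setminus\mathcal S_N$ contributes at most $e^{-n}$. By Proposition 4.3, the supremum of $\ell$ over $\mathcal S_N\cap\mathcal F_N$ has limit superior at most zero. By the same proposition, its supremum over $\mathcal S_N\cap\mathcal F_N\cap\{\mathcal C>\delta\}$ has strictly negative limit superior. Both assertions follow.

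(b) By Proposition 4.5, $\mathcal Z/\mathcal L_0\ge\exp(n(\log R_*-\kappa-o(1)))$. Comparing with (4.13) gives the bounds on $\mathcal Z$. It also shows that the posterior concentrates on
$$\mathcal M(U)+\sum_k\hat\pi_k\log\frac{I_k}{1-e^{-1}}\le\kappa+\delta,$$
where all summands are nonnegative.

If $\kappa=0$, then $I_k$ is close to $1-e^{-1}$ for most observations. For such $k$, the nonnegative $4$-Lipschitz function $V(k+v)-V(k)+2|v|$ is uniformly small on $[-\frac12,\frac12]$. Its values at $v=\frac12$ and $v=-\frac12$ are
$$\int_k^{k+1/2}\frac{4U}{U+D}\,d\xi\qquad\text{and}\qquad\int_{k-1/2}^k\frac{4D}{U+D}\,d\xi .$$
This gives (2.3). ∎

We need two further observations. The first concerns prior mass. Let $J\le N^2$, and suppose that $J^{1-\theta}$ and $\sum_{j>J}|\langle f^\circ,e_j\rangle|$ are both $o(r_N)$. Then, for the prior (2.2),
$$-\log\nu_0(\mathcal B(f^\circ))\le C\|f^\circ\|_E^\beta+CJ\log N. \tag{4.20}$$
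To see this, require $|\eta_j-\gamma_j^{-1}\langle f^\circ,e_j\rangle|\le N^{-3}$ for $j\le J$. By Markov's inequality, the independent event $\sum_{j>J}\gamma_j|\eta_j|\le r_N/4$ has probability tending to one.

The second observation is a test for flatness. Put $F(\xi)=f(\xi/N)$, and fix $K,L,\delta$.

**(F)** *There are $\delta'>0$ and $C_{L,\delta}$ with the following property for large $N$. If $F$ is within $\delta'$ of a polynomial of degree less than $d$ on an interval $A\subset\{|z|\le K\}$, then at most $C_{L,\delta}\,d$ sites of $A$ satisfy (4.14).*

Indeed, uniformly on $|z|\le K$ we have $V'=\Theta(F)+o(1)$, where $\Theta(t)=2\tanh(\frac12\log(g(t)h(x_*)/D_*))$. This function is monotone, Lipschitz and bounded by $2$. Its composition with the polynomial has total variation at most $4d$. That composition can therefore oscillate by more than $\delta/2$ on at most $16Ld/\delta$ of the intervals $[k-L,k+L]$. At most $2L+2$ further sites lie within distance $L$ of the ends of $A$.

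*Proof of Theorem 2.1.* The exponential moment in Lemma 4.6 is finite because $\sum\gamma_j<\infty$. As $\theta>3/2$, we can apply (4.20) to $f_*$ with $J=\lceil N^{1-\alpha}\rceil$ and $\alpha>0$ small. This gives $\log\nu_0(\mathcal B(f_*))=o(N)$.

Let $b_j=1$ for $j\le N$ and $b_j=(j/N)^{2-2\theta}$ for $j>N$, so that $\sum b_j\le CN$. Define
$$\mathcal S_N=\Big\{\sum_jb_j|\eta_j|^\beta\le8n\Big\}.$$
Since $\mathbb E\exp(\frac12\sum b_j|\eta_j|^\beta)=\prod(1-b_j/2)^{-1/\beta}\le e^{CN}$, we have $\nu_0(\mathcal S_N^c)\le e^{-3n}$ for large $N$.

Split $F=F_1+F_2$ into the terms with $j\le N$ and $j>N$, and let $d=\lceil\theta\rceil$. On $\mathcal S_N$, Parseval's identity and Hölder's inequality give
$$\begin{aligned}
\int_0^N\big(|F_1^{(d)}|^2+|F_2|^2+|F_2'|^2\big)d\xi&\le CN^{1-2\theta}\sum_jb_j\eta_j^2\\
&\le CN^{2-2\theta-2/\beta}n^{2/\beta}=C\sqrt N\Big(\frac n{n_*}\Big)^{2/\beta}=o(\sqrt N).
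\end{aligned}$$

Divide $\{|z|\le K\}$ into intervals whose length in $\xi$ is between $M$ and $2M$, with $M$ fixed. By Taylor's formula and Sobolev embedding, $F$ is within $\delta'$ of a polynomial of degree less than $d$ on all but $o(\sqrt N)$ of them. By (F), at most $C_{K,L,\delta}\sqrt N/M+o(\sqrt N)$ sites satisfy (4.14). As $M$ is arbitrary, every sequence in $\mathcal S_N$ is flat, and Lemma 4.6(a) applies.

For a MAP estimator $\hat U=g(\hat f)h$, comparison with $f_*$ gives $\|\hat f\|_E^\beta\le n\ell(\hat U)+o(n)$. In particular, $\liminf\ell(\hat U)\ge0$. By (4.7) and $\|f\|_\infty\le C\|f\|_E$, we get $\hat f\in\mathcal F_N$. Then $\ell(\hat U)\le2$, so $\|\hat f\|_E^\beta\le3n$ and $\hat f\in\mathcal S_N$. Proposition 4.3 now applies. ∎

*Proof of Theorem 2.2.* Let $B$ grow so slowly that $C_Bn_*=o(n)$. Apply (4.20) to $f^\sharp$ with $J=N^2$. Since $n_*\ge N^{5/2}$, Lemma 4.4 gives $\log\nu_0(\mathcal B(f^\sharp))=o(n)$, and Lemma 4.6(b) applies.

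As in the previous proof, a MAP estimator lies in $\mathcal F_N$. Comparison with $f^\sharp$ gives $\ell(\hat U)\ge\log R_*-\kappa-o(1)$. Then (4.13) gives $\mathcal M(\hat U)\le\kappa+o(1)$. ∎

### 4.5. Proofs for truncated priors

*Proof of Proposition 3.1.* Eventually $f_*$ lies in the span of $e_0,\dots,e_J$. The argument for (4.20), applied to the first $\min(J,\lceil N^{1-\alpha}\rceil)$ coordinates, again gives $\log\nu_0(\mathcal B(f_*))=o(N)$. By Lemma 4.6(a), it suffices to show that every sequence in this span with $\|f\|_\infty\le n^2$ is flat.

Take $d=\lceil3\log n\rceil$ and $M=dN/(2\pi e^2J)$. By Bernstein's inequality, on an interval of length at most $M$, the function $F$ differs from its Taylor polynomial of degree $d-1$ by at most
$$n^2\,\frac{(2\pi JM/N)^d}{d!}\le n^2e^{-d}\le\frac1n .$$
By (F), the number of sites with $|z_k|\le K$ satisfying (4.14) is at most
$$C_{K,L,\delta}\,d\,(1+\sqrt N/M)=O(\log n+J/\sqrt N)=o(\sqrt N).\qquad∎$$

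*Proof of Proposition 3.2.* Since $\|f\|_\infty\le\sqrt2\sum_{j\le J}|\eta_j|$, the exponential moment in Lemma 4.6 is finite for small $c$. We may assume $\alpha\le1$. Consider the event that $J=\lceil N^{1+\alpha/2}\rceil$ and $|\eta_j-\langle f^\sharp,e_j\rangle|\le N^{-3}$ for all $j\le J$. By Lemma 4.4, it implies $f\in\mathcal B(f^\sharp)$.

As $\sum_j|\langle f^\sharp,e_j\rangle|^\beta\le\|f^\sharp\|_{L^2}^\beta\le CB^{4\beta}$, this event has probability at least $\exp(-CN^{1+\alpha/2}\log N)=e^{-o(n)}$. Lemma 4.6(b) applies. ∎

## Appendix A. Auxiliary lemmas

**Lemma A.1.** *Uniformly for bounded $z_k$, one has $\sqrt N\pi_k\sim\phi(z_k)$. Moreover, $\sqrt N\pi_k\le Ce^{-cz_k^2}$ for all $k$, and $\sqrt N\pi_k\ge ce^{-Cz_k^2}$ when $k/N$ lies in a fixed compact subset of $(0,1)$. If $\epsilon\to0$ slowly enough, then (4.5) holds with probability tending to one.*

*Proof.* Detailed balance gives $a_k:=\log(\pi_{k+1}/\pi_k)=\log\big(U_0(k/N)/D((k+1)/N)\big)$. By (A):

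- $\sqrt Na_k=-\lambda z_k/D_*+o(1)$ for bounded $z_k$;
- $\sqrt Na_k\le-cz_k$ for $z_k\ge0$, and $\sqrt Na_k\ge c|z_k|-C/\sqrt N$ for $z_k\le0$;
- $\sqrt N|a_k|\le C(1+|z_k|)$ for $k/N$ in a compact subset of $(0,1)$.

Summation gives the estimates on $\pi$. With $k_*=\lfloor Nx_*\rfloor$, it also gives $\pi([k,N])\le C\sqrt N\pi_k$ for $k>k_*$, and $\pi([0,k])\le C\sqrt N\pi_k$ for $k<k_*$. If $\psi_{k_*}=0$, then
$$\sum_{k>k_*}\pi_k\psi_k^2=\sum_{k>k_*}\pi([k,N])(\psi_k^2-\psi_{k-1}^2)\le C\sqrt N\sum_{k>k_*}\pi_k|\psi_k||\psi_k-\psi_{k-1}|.$$
By Cauchy–Schwarz and $d_k\ge cN$, the left side is at most $C\sum\pi_kd_k(\psi_k-\psi_{k-1})^2$. The sites $k<k_*$ are treated in the same way, using $u_k\ge cN$. Hence the spectral gap is bounded below uniformly in $N$.

It follows that $\operatorname{Var}\hat\Gamma(i,j)\le C\Gamma(i,j)/n$. By Jensen's inequality and $\log(1+t)\le\sqrt t$,
$$\mathbb E\,\mathrm{KL}(\hat\Gamma\|\Gamma)\le\sum\Gamma\log\frac{\mathbb E\hat\Gamma^2}{\Gamma^2}\le\frac C{\sqrt n}\sum\sqrt\Gamma\le C\sqrt{N/n}.$$
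The last step is Cauchy–Schwarz with weights $(1+z_i^2)(1+z_j^2)$. Finally, the probability that some observation lies outside $\mathcal W$ is at most $Cn\sqrt Ne^{-c\epsilon^2N}$. By (2.1), we can choose $\epsilon\to0$ with $\epsilon^2n/N\to\infty$ and $\epsilon^2N/\log n\to\infty$. ∎

Let $q_t^{\rm OU}$ be the kernel, with respect to $\phi\,dz$, of $dZ=-\lambda Z\,dt+\sqrt{2D_*}\,dW$, and put $q^{\rm OU}_\infty=1$.

**Lemma A.2.** *Consider diffusions or BD processes as in Subsection 4.1, written in the variable $z$, whose speed measures are probability measures. Suppose that $m\to\phi\,dz$ weakly and $s\to a\,dz/(D_*\phi)$ vaguely, for some $a>0$. Then $q_\Delta-q^{\rm OU}_{\Delta_\infty/a}\to0$ uniformly on bounded subsets of the state spaces.*

*Proof.* Fix $t>0$ and a convergent sequence of starting points $z_N\to z$. By Stone's theorem [20], this convergence of speed and scale implies that the laws at time $t$ converge to that of $Z_{t/a}$. Indeed, in natural scale the end points tend to $\pm\infty$. Until it reaches an end point, each process is a time change of a single Brownian motion, and the clocks converge by the continuity of Brownian local time.

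By (4.2) and (4.4), the kernels $q_t$ are locally bounded, uniformly in $N$. By (4.2) and (4.3),
$$|q_t(z_N,y)-q_t(z_N,y')|^2\le s([y,y'])\,q_t(z_N,z_N)/t .$$
So they are also locally equicontinuous in the second variable. The weak convergence identifies every limit point, which proves the claim for fixed $t$.

If $\Delta_\infty<\infty$, absorb the factor $\Delta_\infty/\Delta$ into $s$. If $\Delta_\infty=\infty$, the spectral expansion gives, for $\Delta\ge t$,
$$|q_\Delta(z,y)-1|^2\le(q_t(z,z)-1)(q_t(y,y)-1).$$
Let $N\to\infty$ and then $t\to\infty$. ∎

**Lemma A.3.** *For every $\Delta_\infty\in(0,\infty]$, one has $\kappa<1/500$.*

*Proof.* The ratio $(1-r^\rho)/(1-r)$ lies in $[1,\rho]$. With $r=e^{-t}$,
$$0\le1-\frac{1+r^\rho}{1+r}\le\frac{(\rho-1)t}{e^t+1}\le\frac{\rho-1}3 .$$
Since $\rho=1.08616\ldots$, we have $\Psi(\rho)<0.00352$ and $\Psi(1-(\rho-1)/3)<0.00043$. ∎
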